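\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{On the short-time maximum principle for a fractional diffusion equation with a Volterra term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the bilinearly controlled fractional heat equation of order $0<s<1$ on a bounded domain of $\mathbb R^N$, with an absorbing Volterra term whose kernel lies between two positive constants. We ask whether nonnegative data stay nonnegative for a short time. A time common to all data exists if and only if $N<2s$. If the time may depend on the datum, then on a $C^{1,1}$ domain, with no source, every nonnegative $L^p$ datum has such a time if and only if
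\[
p\ge \frac{N(N+2s)}{2s(N+4s)} .
\]
Below this exponent, on every bounded domain, a generic datum changes sign instantly under every bounded control. The condition $p\ge N/(2s)$ suffices on every bounded domain and is necessary on an exponential cusp. We also find the exact exponent on polygons, and give a consequence for the sign of optimal controls acting on the whole domain.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected open set, let $\omega\subset\Omega$ be open and nonempty, and fix $0<s<1$ and $T,\alpha>0$. For a target $y^d\in L^\infty(\Omega)$, Gasimov and Mahmudov \cite{GM} study the optimal control problem (OCP)
\begin{equation}\label{ocp}
\inf_{v\in U}J(v),\qquad J(v):=\frac12\|y(T)-y^d\|^2_{L^2(\Omega)}+\frac\alpha2\|v\|^2_{L^2(\omega_T)},
\end{equation}
where $\omega_T:=\omega\times(0,T)$, the state solves
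\begin{equation}\label{eq}
\begin{cases}
y_t+(-\Delta)^sy+\displaystyle\int_0^t\kappa(t,\tau,x)y(\tau,x)\,d\tau=vy\chi_\omega+f&\text{in }Q:=\Omega\times(0,T),\\
y=0&\text{in }(\mathbb R^N\setminus\Omega)\times(0,T),\\
y(0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
and $U:=\{v\in L^\infty(\omega_T):m\le v\le M\}$.

For $\kappa=0$, the case treated in \cite{KMW}, nonnegative data produce nonnegative states. Subsection 3.2 of \cite{GM} asserts the same for every bounded $\kappa\ge0$ and every $y_0\in L^2(\Omega)$ with $y_0\ge0$, when $f=0$. This cannot hold for all $T$. Take $\kappa=1$, $v=0$, and let $y_0=\phi_1>0$ be the first eigenfunction, with eigenvalue $\lambda_1$. Then $y=g(t)\phi_1$, where $g'+\lambda_1g+\int_0^tg=0$. If $g$ stayed nonnegative, we would have $g'\le-\int_0^1g<0$ on $[1,\infty)$, which is absurd. The proof in \cite{GM} loses the term containing $y^+(\tau)y^-(t)$. The example leaves open the question of this paper: \emph{does the maximum principle hold at least for a short time?}

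Positivity is well understood when the kernel has the opposite sign; see \cite{BHL}. That sign is also necessary if arbitrary nonnegative histories are allowed, as shown for finite-dimensional systems in \cite{IN}. In \eqref{eq}, however, the history starts empty. Scalar equations with the sign of \eqref{eq} are studied in \cite{Ph}. For $s=1$, Wang, Zhang and Zuazua \cite{WZZ} showed that the flow contains a term of the form $-\kappa\Delta^{-2}$, and Souza and Vanlaere \cite{SV} extended this to space-dependent kernels. These two works concern regularity and controllability. Closest in spirit is the work on positivity for noncooperative elliptic and parabolic--elliptic systems \cite{MS,Sw}, from which we take the idea of absorbing a negative iterated kernel into a positive one. We know of no earlier result giving the thresholds below. The interior singularity of $(-\Delta)^{-2s}$ would suggest the critical dimension $N=4s$, but the answer is decided at the boundary.

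\medskip
\textbf{Assumption:}\quad $\kappa$ is measurable and $0<\kappa_0\le\kappa\le\kappa_1<\infty$.
\medskip

The results are expressed through the exponents
\begin{equation}\label{pb}
p_\beta:=\frac{N(N+2\beta)}{2s(N+4s)},\qquad s\le\beta\le2s .
\end{equation}
Section 2 collects facts about the fractional heat semigroup. Section 3 has five parts.

\begin{itemize}
\item In \textbf{Subsection 3.1}, we bound the state from both sides in terms of the flow without memory.

\item In \textbf{Subsection 3.2}, we show that every bounded domain has, at each small scale, a place where this flow loses mass at least as fast as at the edge of a half-space. This is why our negative results need no boundary regularity.

\item In \textbf{Subsection 3.3}, we prove that the maximum principle holds on a time interval independent of the data if and only if $N<2s$.

\item In \textbf{Subsection 3.4}, we take $f=0$ and let the interval depend on $y_0\in L^p(\Omega)$. The necessary and sufficient condition is $p\ge p_s$ on $C^{1,1}$ domains, $p\ge p_\beta$ on a polygon whose sharpest corner has exponent $\beta$, and $p\ge p_{2s}=N/(2s)$ on an exponential cusp. Every bounded domain lies between the first and the last case. In the first two cases we obtain sharp rates for $N>2s$.

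\item In \textbf{Subsection 3.5}, we take $\omega=\Omega$, $f=0$, $m<0<M$ and $T$ small. We show that optimal controls are nonpositive for all bounded $y_0\ge0\ge y^d$ if and only if $N<2s$.
\end{itemize}

\section{Preliminaries}

\subsection{Mathematical background}
Put
\[
\nu:=\frac N{2s},\qquad \mu:=\max\{|m|,|M|\},\qquad \delta(x):=\operatorname{dist}(x,\mathbb R^N\setminus\Omega).
\]
Throughout, $1\le p\le\infty$, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and $L^p_+$ is its nonnegative cone. Inequalities between functions hold almost everywhere in $\Omega$ unless another set is named. Constants $c,C>0$ may depend on $N,s,\Omega,T,\kappa_0,\kappa_1,\mu$ and on the exponents in use. We write $c_g,C_g$ if they also depend on a function $g$. The symbol $\asymp$ denotes two-sided bounds with such constants.

Let $\mathbb V:=\{u\in H^s(\mathbb R^N):u=0\text{ a.e. outside }\Omega\}$, and let $A$ be the self-adjoint operator in $L^2(\Omega)$ associated with the form
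\[
\mathcal M(u,\psi):=\frac{C_{N,s}}2\iint_{\mathbb R^{2N}}\frac{(u(x)-u(\xi))(\psi(x)-\psi(\xi))}{|x-\xi|^{N+2s}}\,dx\,d\xi,\qquad u,\psi\in\mathbb V,
\]
where $C_{N,s}$ is the usual normalizing constant. The semigroup $P_t:=e^{-tA}$ is symmetric, positive, contractive in every $L^p(\Omega)$, and dominated by the semigroup on $\mathbb R^N$; see \cite[Chapter 2]{Ou}. By \cite{BG}, its kernel therefore satisfies
\begin{equation}\label{free}
0\le h_t(x,\xi)\le Ck_t(x-\xi),\qquad k_t(z):=\min\{t^{-\nu},\,t|z|^{-N-2s}\}.
\end{equation}
In particular $\|P_tg\|_\infty\le Ct^{-\nu/p}\|g\|_p$. We define
\[
H_tg:=\int_0^trP_rg\,dr,\qquad \Psi_t:=P_t1,\qquad w_t:=(I+tA)^{-1}1=\frac1t\int_0^\infty e^{-r/t}\Psi_r\,dr .
\]
Both $\Psi_t$ and $w_t$ take values in $[0,1]$. Since $\Psi_t$ is nonincreasing in $t$,
\begin{equation}\label{wpsi}
\Psi_{t/3}\le Cw_t,\qquad e^{-1}\int_0^t\Psi_r\,dr\le tw_t\le2\int_0^t\Psi_r\,dr .
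\end{equation}

The next lemma holds on any bounded domain. Part (a) appears in the introduction of \cite{BGR}, and part (c) is an analytic form of the familiar one-jump lower bound.

\begin{lemma}\label{basic}
Let $g\in L^1_+$ and $0<t\le T$.
\begin{enumerate}
\item[(a)] $P_tg\le Ct^{-\nu}w_t\int_\Omega w_tg\,dx$.
\item[(b)] If $g\in C_c^\infty(\Omega)$, then $P_tg\le g+C_gtw_t$ and $g\le C_gw_t$.
\item[(c)] If $g\ne0$, then $P_tg\ge c_gtw_t$ for all $t$ below some $t_g>0$.
\item[(d)] If $g\in L^p_+$, put $n_p(g,t):=\sup_{0<r\le t}r^{\nu/p}\|P_{r/2}g\|_\infty$. Then
\[
P_rg\le n_p(g,t)\,r^{-\nu/p}\,\Psi_{r/2}\quad(0<r\le t),\qquad n_p(g,t)\le C\|g\|_p .
\]
If $p<\infty$, then $n_p(g,t)\to0$ as $t\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $P_tg\le\|P_{2t/3}g\|_\infty\Psi_{t/3}\le Ct^{-\nu}\|P_{t/3}g\|_1\Psi_{t/3}$ and $\|P_{t/3}g\|_1=\int_\Omega\Psi_{t/3}g$. Now use \eqref{wpsi}.

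(b) The function $Ag$ is bounded. Use $P_tg=g-\int_0^tP_rAg\,dr$ and $g=(I+tA)^{-1}(g+tAg)$.

(c) Replacing $g$ by $\min\{g,1\}$, we may assume $g\in L^2(\Omega)$. Let $j:=C_{N,s}(\operatorname{diam}\Omega)^{-N-2s}$. For $u\in\mathbb V$,
\[
\mathcal M(u^+,u^-)=-C_{N,s}\iint\frac{u^+(x)u^-(\xi)}{|x-\xi|^{N+2s}}\,dx\,d\xi\le-j\int_\Omega u^+\int_\Omega u^- .
\]
By the Beurling--Deny criterion, the form $\mathcal M(u,\psi)+j\int_\Omega u\int_\Omega\psi$ generates a positive semigroup $P'_t$. Duhamel's formula gives
\[
P_tg=P'_tg+j\int_0^t\Big(\int_\Omega P'_{t-r}g\,dx\Big)\Psi_r\,dr .
\]
For small $t$ the inner integral is at least $\|g\|_1/2$, and \eqref{wpsi} applies.

(d) The inequalities follow from $P_r=P_{r/2}P_{r/2}$ and \eqref{free}. The limit is clear for bounded $g$ and follows in general by density.
\end{proof}

\begin{lemma}\label{comp}
Let $t>0$, let $z$ be in the domain of $A$, and let $b\ge0$ be smooth on $\mathbb R^N$ and bounded together with its first two derivatives. If $Az+z/t\le(-\Delta)^sb+b/t$ on $\{z>b\}$, then $z\le b$.
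\end{lemma}

\begin{proof}
Take $0\le\eta\in C_c^\infty(\mathbb R^N)$ equal to $1$ near $\overline\Omega$. Then $\zeta:=(z-b)^+=(z-\eta b)^+\in\mathbb V$. Splitting $b=\eta b+(1-\eta)b$ shows that $\mathcal M(b,\zeta)$ converges absolutely and equals $\int_\Omega\zeta(-\Delta)^sb$. Hence $\mathcal M(z-b,\zeta)+\|\zeta\|_2^2/t\le0$. The first term has a nonnegative integrand, so $\zeta=0$.
\end{proof}

For the exact exponents we use the following geometric condition.

\medskip
\textbf{(G)}\quad $\Omega$ is of class $C^{1,1}$, or $N=2$ and $\Omega$ is the interior of a simple polygon.
\medskip

In the first case, which includes all intervals, put $\beta:=s$. In the second case let $z_i$ be the vertices. The infinite sector at $z_i$ carries a positive $s$-harmonic function that vanishes outside the sector and is homogeneous of some degree $\beta_i\in[0,2s)$. This degree decreases with the angle and equals $s$ for the angle $\pi$ \cite{BB}. Put $\beta:=\max_i\beta_i\in[s,2s)$, the exponent of the sharpest corner.

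\begin{proposition}[\cite{CKS,BGR}]\label{hk}
Assume {\rm(G)} and put $\gamma:=\beta/(2s)$. There is $z\in\partial\Omega$ such that, for $0<r\le t\le T$ and $x,\xi\in\Omega$,
\begin{gather}
h_t(x,\xi)\asymp\Psi_t(x)\Psi_t(\xi)k_t(x-\xi),\label{fact}\\
\Psi_r(x)\le C(t/r)^\gamma\Psi_t(x),\qquad \Psi_t(x)\le C|x-z|^\beta t^{-\gamma}.\label{scal}
\end{gather}
If $\Omega$ is $C^{1,1}$, then $\Psi_t\asymp\min\{1,\delta^s/\sqrt t\}$.
\end{proposition}

\begin{proof}
Estimate \eqref{fact} holds on bounded Lipschitz domains by \cite[Theorem 1]{BGR}. The $C^{1,1}$ formula follows from \cite{CKS} (see \cite[Example 5]{BGR}) and implies \eqref{scal}.

For a polygon, put $\ell:=t^{1/(2s)}$ and let $z_i$ be a vertex nearest to $x$. Then
\begin{equation}\label{poly}
\Psi_t(x)\asymp\min\{1,\delta(x)/\ell\}^s\,\min\{1,|x-z_i|/\ell\}^{\beta_i-s}.
\end{equation}
Indeed, for a sector this follows from formulas (1) and (3) of \cite{BGR}. By \cite[Remark 3]{BGR} and scaling, $\Psi_t(x)$ is determined by $\Omega\cap B(x,\ell)$ up to constants depending on the Lipschitz character, and it changes by a bounded factor when $t$ does. For small $\ell$, the polygon agrees in $B(x,\ell)$ with the sector at $z_i$ if $x$ is near $z_i$, and with a half-plane otherwise. This gives \eqref{poly}.

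As $\ell$ increases, the right-hand side of \eqref{poly} is first constant, then proportional to $\ell^{-s}$, and then proportional to $\ell^{-\beta_i}$. Thus \eqref{scal} holds, with $z$ the sharpest vertex.
\end{proof}

\section{Main results}

\subsection{Comparison with the equation without memory}
Let $\Phi(t,\tau)$ be the evolution family of $y_t+Ay=vy\chi_\omega$, where $\|v\|_\infty\le\mu$. The usual comparison principle gives
\begin{equation}\label{phi}
e^{-\mu(t-\tau)}P_{t-\tau}g\le\Phi(t,\tau)g\le e^{\mu(t-\tau)}P_{t-\tau}g,\qquad g\ge0 .
\end{equation}
For $f=0$ and $y_0\in L^2(\Omega)$, the weak solution of \eqref{eq} satisfies
\begin{equation}\label{mild}
y=\Phi(\cdot,0)y_0-\mathcal Ky,\qquad(\mathcal Ky)(t):=\int_0^t\Phi(t,\tau)\int_0^\tau\kappa(\tau,\tau',\cdot)y(\tau')\,d\tau'\,d\tau .
\end{equation}
For $y_0\in L^1(\Omega)$, we define $y$ as the unique solution of this Volterra equation in $C([0,T];L^1(\Omega))$. The majorant used below is the series of \cite{WZZ} for a constant kernel.

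\begin{theorem}\label{two}
Let $f=0$, $y_0\in L^1_+$ and $\|v\|_\infty\le\mu$. There are $c,C,r_0>0$, depending only on $\kappa_0,\kappa_1,\mu,T$, such that for $0<t\le T$ and $0<\tau\le\min\{t,r_0\}$,
\begin{align}
y(t)&\ge cP_ty_0-CH_ty_0,\label{low}\\
y(t)&\le CP_ty_0+C\int_\tau^tP_ry_0\,dr-cH_\tau y_0 .\label{up}
\end{align}
Moreover,
\begin{equation}\label{sup}
\|y(t)\|_\infty\le e^{\mu t}\cosh(\sqrt{\kappa_1}\,t)\|y_0\|_\infty .
\end{equation}
\end{theorem}

\begin{proof}
Iterating \eqref{mild} gives $y=\sum_{n\ge0}(-1)^ny^{(n)}$, where $y^{(n)}:=\mathcal K^n\Phi(\cdot,0)y_0\ge0$. The $(n+1)$-fold time convolution of $r\mapsto e^{\pm\mu r}P_r$ is $\frac{r^n}{n!}e^{\pm\mu r}P_r$. The $n$-fold convolution of the constant $1$ is $\frac{r^{n-1}}{(n-1)!}$. Hence \eqref{phi} yields, for $n\ge1$,
\[
y^{(n)}(t)\le\kappa_1^ne^{\mu t}\int_0^t\frac{(t-r)^{n-1}r^n}{(n-1)!\,n!}P_ry_0\,dr,\qquad y^{(1)}(t)\ge\kappa_0e^{-\mu t}H_ty_0 .
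\]
Summing over $n\ge1$ gives \eqref{low}. It also gives \eqref{sup}, because the fraction has integral $t^{2n}/(2n)!$. Summing over $n\ge2$ gives
\[
y(t)\le e^{\mu T}P_ty_0+\int_0^t(C_1r^2-c_1r)P_ry_0\,dr .
\]
This implies \eqref{up} with $r_0:=c_1/(2C_1)$.
\end{proof}

\begin{remark}\label{duh}
A source $f\in L^2(Q)$ adds $\int_0^tS(t,\tau)f(\tau)\,d\tau$ to the state. Here $S(t,\tau)$ is the solution operator of the homogeneous problem started at time $\tau$ with empty history, and it obeys Theorem \ref{two} with $t-\tau$ in place of $t$. In particular, bounded data give bounded states. Thus the boundedness that \cite{GM} deduces from the maximum principle remains true, with the constant in \eqref{sup}.
\end{remark}

\subsection{Data concentrated near the boundary}
By \eqref{up}, the state is negative where $H_ty_0$ is much larger than $P_ty_0$. We now construct such data. Using \eqref{free}, fix $L=L(N,s)>1$ such that
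\begin{equation}\label{tail}
\int_{\{\xi\in\Omega:\,|x-\xi|\ge(L-1)a^{1/(2s)}\}}h_r(x,\xi)\,d\xi\le\frac18\qquad\text{whenever }0<r\le a .
\end{equation}

\begin{definition}\label{exposed}
Let $a>0$ and $\rho:=a^{1/(2s)}$. The ball $B=B(x_0,L\rho)$ is an \emph{$a$-ball} if the set
\[
E:=\{x\in\Omega\cap B(x_0,\rho):w_a(x)>1/2\}
\]
has positive measure. For $\gamma\in[\frac12,1)$, the domain $\Omega$ is \emph{$\gamma$-exposed} if there is $C$ such that every sufficiently small $a$ has an $a$-ball $B$ with
\[
w_t\le C(a/t)^\gamma\quad\text{on }B\cap\Omega,\qquad a\le t\le T .
\]
\end{definition}

\begin{proposition}\label{geo}
\begin{enumerate}
\item[(i)] Every bounded domain is $\frac12$-exposed.
\item[(ii)] Under {\rm(G)}, $\Omega$ is $\frac\beta{2s}$-exposed.
\item[(iii)] For $N\ge2$, the cusp
\begin{equation}\label{cusp}
\Omega=\{(x',x_N):0<x_N<1,\ |x'|<e^{-1/x_N}\}
\end{equation}
is $\gamma$-exposed for every $\gamma\in[\frac12,1)$.
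\end{enumerate}
\end{proposition}

\begin{proof}
For (i), a hyperplane supporting $\Omega$ need not help, since $\Omega$ may be very thin at the contact point. We use a hyperplane supporting $\{w_a>1/2\}$ instead.

\textbf{Step 1: Choice of the ball.} Since $w_a\to1$ in $L^2(\Omega)$ as $a\to0$, the set $\{w_a>1/2\}$ has positive measure for small $a$. The restriction of Lebesgue measure to this set has compact support. Let $x_0$ minimize $x_N$ on that support, and translate so that $x_0=0$. Then $B:=B(0,L\rho)$ is an $a$-ball, and $w_a\le1/2$ on $\Omega\cap\{x_N<0\}$. Therefore
\begin{equation}\label{kill}
Aw_a=\frac{1-w_a}a\ge\frac1{2a}\chi_{\{x_N<0\}}\quad\text{in }\Omega .
\end{equation}

\textbf{Step 2: A barrier.} The function $r\mapsto r_+^s$ is $s$-harmonic on $(0,\infty)$ \cite[Proposition 3.1]{RS}. Let $u_0$ be its convolution with a smooth probability density compactly supported in $(-1,0)$. Then $r_+^s\le u_0(r)\le(r+1)_+^s$, and $(-\Delta)^su_0=0$ on $[0,\infty)$. Also, $u_0$ is globally H\"older continuous of order $s$ and has bounded first and second derivatives, so $(-\Delta)^su_0$ is bounded.

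For $t\ge a$ put
\[
u(x):=\sqrt{a/t}\;u_0(x_N/\rho),\qquad b:=1-e^{-u}.
\]
Then $u\ge(x_N)_+^s/\sqrt t$ and $|(-\Delta)^su|\le C(at)^{-1/2}\chi_{\{x_N<0\}}$. Let $F(r):=e^{-r}-1+r\ge0$. As in the pointwise inequality of \cite{CC},
\[
(-\Delta)^sb(x)=e^{-u(x)}\Big[(-\Delta)^su(x)+C_{N,s}\int_{\mathbb R^N}\frac{F(u(\xi)-u(x))}{|x-\xi|^{N+2s}}\,d\xi\Big].
\]
Suppose $x_N\ge0$. If $u(x)>1$, then $b(x)\ge1-e^{-1}$. If $u(x)\le1$, then $u(\xi)-u(x)\ge1$ on the half-space $\xi_N\ge x_N+(4t)^{1/(2s)}$, so the integral is at least $c/t$. Since $1/t\le(at)^{-1/2}$, we obtain on all of $\mathbb R^N$
\begin{equation}\label{bar}
(-\Delta)^sb+\frac bt\ge\frac{c_1}t-\frac{C_1}{\sqrt{at}}\chi_{\{x_N<0\}},
\end{equation}
with $c_1,C_1$ depending only on $N$ and $s$.

\textbf{Step 3: Proof of (i).} Put $z:=c_1w_t-2C_1\sqrt{a/t}\,w_a$. By \eqref{kill}, $Az+z/t$ is at most the right-hand side of \eqref{bar}. Lemma \ref{comp} gives $z\le b$. On $B$ we have $b\le u\le(L+1)^s\sqrt{a/t}$, and hence $w_t\le C\sqrt{a/t}$ on $B\cap\Omega$.

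\textbf{Step 4: Proof of (ii).} There is $c_0=c_0(N,s)>0$ such that
\begin{equation}\label{inner}
B(x_0,R)\subset\Omega,\quad a=c_0R^{2s}\quad\Longrightarrow\quad x_0\text{ is the center of an $a$-ball}.
\end{equation}
To see this, rescale a fixed cutoff to get $\eta\in C_c^\infty(B(x_0,R))$ with $0\le\eta\le1$, $\eta=1$ near $x_0$ and $|A\eta|\le CR^{-2s}$. For small $c_0$ we have $\eta+aA\eta\le3/2$, so $w_a\ge2\eta/3$.

Let $z\in\partial\Omega$ and $\gamma$ be as in Proposition \ref{hk}. For every small $R$ there is a ball $B(x_0,R)\subset\Omega$ with $|x_0-z|\le CR$. On the corresponding $a$-ball, \eqref{scal} gives $\Psi_r\le C(a/r)^\gamma$ for $0<r\le T$. Since $\gamma<1$, (ii) follows from \eqref{wpsi}.

\textbf{Step 5: Proof of (iii).} For small $a$, define $R$ and $\ell$ by $a=c_0(R/2)^{2s}$ and $R=e^{-1/\ell}$. Then $B(\ell e_N,R/2)\subset\Omega$. By \eqref{inner}, $\ell e_N$ is the center of an $a$-ball $B$, and $B\subset\{x_N<\ell+\ell^2\}$.

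Choose smooth $\eta_1,\eta_2:\mathbb R\to[0,1]$ such that $\eta_1=0$ on $(-\infty,0]$, $\eta_1=1$ on $[1,\infty)$, $\eta_2=1$ on $[-9,9]$, and $\eta_2$ has compact support. Then $(-\Delta)^s\eta_2\ge c$ on $[-8,8]$. Put
\[
b(x):=t\,\eta_1\Big(\frac{x_N-\ell-\ell^2}{\ell^2}\Big)+K(1+t\ell^{-4s})R^{2s}\eta_2\Big(\frac{x_1}R\Big).
\]
Since $w_t\le1$, on $\{tw_t>b\}$ we have $x_N<\ell+2\ell^2$, and hence $|x_1|\le e^2R<8R$. On this set, for a large fixed $K$,
\[
(-\Delta)^sb\ge-Ct\ell^{-4s}+cK(1+t\ell^{-4s})\ge1=(A+1/t)(tw_t).
\]
Lemma \ref{comp} gives $tw_t\le b$. On $B\cap\Omega$ this yields
\[
w_t\le C\big(a/t+a|\log a|^{4s}\big)\le C(a/t)^\gamma,\qquad a\le t\le T.\qedhere
\]
\end{proof}

\begin{lemma}\label{spike}
Let $\Omega$ be $\gamma$-exposed. For small $a$, let $B_a$ and $E_a$ be the sets of Definition \ref{exposed}, and put $\varphi_a:=\chi_{B_a\cap\Omega}$. Then $\|\varphi_a\|_p\le Ca^{\nu/p}$, and for $a\le t\le T$,
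\begin{equation}\label{sp}
H_t\varphi_a\ge\frac{a^2}{256},\qquad P_t\varphi_a\le C(a/t)^{\nu+2\gamma}\qquad\text{on }E_a .
\end{equation}
If $0\le g\in C_c^\infty(\Omega)$ and in addition $a/t\le c_g$, then
\begin{equation}\label{bg}
P_tg\le C_g\,t\,(a/t)^\gamma\qquad\text{on }E_a .
\end{equation}
\end{lemma}

\begin{proof}
We have $|B_a|=Ca^\nu$. This gives the norm bound and, by Lemma \ref{basic}(a), the bound on $P_t\varphi_a$.

Splitting the integral that defines $w_a$ at $r=a/4$ gives $w_a\le\frac14+\Psi_{a/4}$. Thus $\Psi_r\ge1/4$ on $E_a$ for $r\le a/4$. By \eqref{tail}, $P_r\varphi_a\ge1/8$ on $E_a$ for these $r$. Integration gives the bound on $H_t\varphi_a$.

Finally, apply Lemma \ref{basic}(b) to a cutoff equal to $1$ on $\operatorname{supp}g$. It shows that $w_t$ is bounded below on $\operatorname{supp}g$, uniformly in $t\le T$. Hence $g=0$ on $B_a\cap\Omega$ when $a/t$ is small, and \eqref{bg} follows from Lemma \ref{basic}(b).
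\end{proof}

For $N>2s$ and $\gamma=\beta/(2s)\in[\frac12,1)$, we set
\begin{equation}\label{exps}
\begin{gathered}
D:=\nu+2\gamma>2,\qquad \sigma:=\frac D{D-2}=\frac{N+2\beta}{N+2\beta-4s}>1,\\
\theta:=\sigma\Big(2-\gamma-\frac\nu p\Big)-(1-\gamma)=\frac{N+4s}{N+2\beta-4s}\Big(1-\frac{p_\beta}p\Big).
\end{gathered}
\end{equation}
The two bounds in \eqref{sp} balance when $a$ is of order $t^\sigma$. Precisely, if $a=\lambda t^\sigma$ with $\lambda>0$, then
\begin{equation}\label{bal}
(a/t)^D=\lambda^{D-2}a^2,\qquad a^{2-\nu/p}=\lambda^{2-\gamma-\nu/p}\,t^\theta\cdot t\,(a/t)^\gamma .
\end{equation}

\subsection{Maximum principle}
We first show that only a short initial part of the integral $H_t$ can compete with $P_t$.

\begin{lemma}\label{cut}
Assume {\rm(G)}, $N\ne2s$ and $f=0$. There are $K,t_0>0$ such that, for all $y_0\in L^1_+$, $v\in U$ and $0<t\le t_0$,
\[
y(t)\ge cP_ty_0-CH_{\varepsilon(t)}y_0,\qquad
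\varepsilon(t):=\begin{cases}0&\text{if }N<2s,\\ Kt^\sigma&\text{if }N>2s,\end{cases}
\]
and $\varepsilon(t)\le t$.
\end{lemma}

\begin{proof}
Put $D:=\nu+2\gamma$ in both cases. If $N<2s$, then $\Omega$ is an interval, $\gamma=1/2$ and $D<2$. For $r\le t$ we have $k_r\le(t/r)^\nu k_t$, so Proposition \ref{hk} gives $h_r\le C(t/r)^Dh_t$. Hence
\[
H_ty_0-H_{\varepsilon(t)}y_0\le C\Big(t^D\int_{\varepsilon(t)}^tr^{1-D}\,dr\Big)P_ty_0 .
\]
The factor in parentheses equals $t^2/(2-D)$ if $N<2s$, and is at most $K^{2-D}/(D-2)$ if $N>2s$. Choose $K$ large and then $t_0$ small. This part of $H_ty_0$ is then absorbed by the first term of \eqref{low}.
\end{proof}

\begin{theorem}\label{mp}
Let $\Omega$ be any bounded domain.
\begin{enumerate}
\item[(i)] If $N<2s$, there is $t_0>0$ such that, for all $v\in U$, $y_0\in L^1_+$ and $0\le f\in L^2(Q)$,
\[
y(t)\ge c\Big(P_ty_0+\int_0^tP_{t-\tau}f(\tau)\,d\tau\Big)\ge0,\qquad0<t\le t_0 .
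\]
\item[(ii)] If $N\ge2s$ and $f=0$, then for every $t_1\in(0,T]$ there are $0\le y_0\in C_c^\infty(\Omega)$, a set $E\subset\Omega$ of positive measure and $\eta>0$ such that
\[
y(t)\le-\eta\quad\text{on }E\qquad\text{for all }t\in[t_1,T]\text{ and all }v\in U .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), $\Omega$ is an interval, and the claim follows from Lemma \ref{cut} and Remark \ref{duh}. For (ii), put $\tau:=\min\{t_1,r_0\}$ and let $a<\tau$ be small.

\textbf{Step 1: The case $N>2s$.} Proposition \ref{geo}(i) and \eqref{sp} give, on $E_a$,
\begin{equation}\label{XY}
P_r\varphi_a\le X_a\quad(\tau\le r\le T),\qquad H_\tau\varphi_a\ge Y_a,
\end{equation}
with $X_a=C(a/\tau)^{\nu+1}$ and $Y_a=a^2/256$. Since $\nu>1$, we have $X_a/Y_a\to0$ as $a\to0$.

\textbf{Step 2: The case $N=2s$.} Now $N=1$ and $s=1/2$, and we may take $\Omega=(0,l)$. Put $E_a:=(a,2a)$ and $\varphi_a:=\chi_{E_a}$. By Proposition \ref{hk}, $h_r\asymp a/r^2$ on $E_a\times E_a$ for $a\le r\le T$. Hence \eqref{XY} holds with $X_a=Ca^2/\tau^2$ and $Y_a=ca^2\log(\tau/a)$. Again $X_a/Y_a\to0$.

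\textbf{Step 3: Conclusion.} In both cases $\varphi_a$ is the indicator of an open set, so it is an increasing limit of nonnegative test functions. By monotone convergence, there is $y_0\in C_c^\infty(\Omega)$ with $0\le y_0\le\varphi_a$ and $H_\tau y_0\ge Y_a/2$ on a set $E\subset E_a$ of positive measure. By \eqref{up}, $y(t)\le CX_a-cY_a$ on $E$ for all $t\ge t_1$ and $v\in U$. This is negative for small $a$.
\end{proof}

\subsection{The critical integrability exponent}
In this subsection $f=0$. For $y_0\in L^1_+$ define
\[
T_+(y_0,v):=\sup\{t\in[0,T]:y(\tau)\ge0\text{ for all }\tau\in[0,t]\}.
\]
We consider two mutually exclusive properties.
\begin{enumerate}
\item[$(\mathrm P_p)$] Every $y_0\in L^p_+$ satisfies $\inf_{v\in U}T_+(y_0,v)>0$.
\item[$(\mathrm F_p)$] All $y_0$ in some dense $G_\delta$ subset of $L^p_+$ satisfy $T_+(y_0,v)=0$ for every $v\in L^\infty(\omega_T)$.
\end{enumerate}

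\begin{theorem}\label{crit}
Let $1\le p\le\infty$, and let $p_\beta$ be given by \eqref{pb}.
\begin{enumerate}
\item[(i)] Under {\rm(G)}, $(\mathrm P_p)$ holds if $p\ge p_\beta$, and $(\mathrm F_p)$ holds if $p<p_\beta$.
\item[(ii)] On every bounded domain, $(\mathrm P_p)$ holds if $p\ge N/(2s)$, and $(\mathrm F_p)$ holds if $p<p_s$.
\item[(iii)] On the cusp \eqref{cusp}, $(\mathrm F_p)$ holds for every $p<N/(2s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Positivity on an arbitrary domain.} Let $p\ge\nu$ and $0\ne y_0\in L^p_+$. Lemma \ref{basic}(d) and \eqref{wpsi} give
\[
H_ty_0\le n_p(y_0,t)\,t^{1-\nu/p}\int_0^t\Psi_{r/2}\,dr\le Cn_p(y_0,t)\,t^{1-\nu/p}\,tw_t .
\]
By \eqref{low} and Lemma \ref{basic}(c), for small $t$ and all $v\in U$,
\[
y(t)\ge\big(c_{y_0}-Cn_p(y_0,t)\,t^{1-\nu/p}\big)\,tw_t .
\]
The subtracted term tends to $0$ with $t$, also when $p=\nu$. This proves $(\mathrm P_p)$. If $N\le2s$, then $p_\beta<\nu\le1$ for all $\beta<2s$, and nothing else is left to prove. From now on $N>2s$.

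\textbf{Step 2: Positivity under (G).} Let $p\ge p_\beta$, so that $\theta\ge0$. By \eqref{exps}, $2-\gamma-\nu/p>0$. For $t\le t_0$, Lemma \ref{basic}(d) and \eqref{scal} give
\[
H_{\varepsilon(t)}y_0\le Cn_p(y_0,t)\,t^\gamma\Psi_t\int_0^{Kt^\sigma}r^{1-\gamma-\nu/p}\,dr\le Cn_p(y_0,t)\,t^{1+\theta}\Psi_t .
\]
Next, $k_t(x-\xi)\ge ct$ on $\Omega\times\Omega$. The first eigenfunction is bounded, so $\phi_1=e^{\lambda_1t}P_t\phi_1\le C\Psi_t$. Hence \eqref{fact} gives $P_ty_0\ge ct\Psi_t\int_\Omega y_0\phi_1$. By Lemma \ref{cut},
\begin{equation}\label{main}
y(t)\ge t\Psi_t\Big(c\int_\Omega y_0\phi_1\,dx-Ct^\theta n_p(y_0,t)\Big),\qquad0<t\le t_0 .
\end{equation}
If $p>p_\beta$, then $t^\theta\to0$. If $p=p_\beta$, then $n_p(y_0,t)\to0$. In both cases $(\mathrm P_p)$ follows.

\textbf{Step 3: Generic loss of positivity.} Suppose that $\Omega$ is $\gamma$-exposed and $p<p_{2s\gamma}$, so that $\theta<0$. We claim that $(\mathrm F_p)$ holds. For $k\in\mathbb N$, the set
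\[
\mathcal F_k:=\{g\in L^p_+:H_tg\le kP_tg\text{ for all }0<t\le1/k\}
\]
is closed in $L^p_+$. Suppose $T_+(y_0,v)>0$ for some bounded $v$. Then \eqref{up}, with $\tau=t$ and $\mu=\|v\|_\infty$, shows that $y_0\in\mathcal F_k$ for some $k$. By Baire's theorem, it suffices to show that each $\mathcal F_k$ has empty interior in $L^p_+$.

Suppose the contrary. Since $p<\infty$, there are $0\le g\in C_c^\infty(\Omega)$ and $\eta>0$ such that $g+\eta a^{-\nu/p}\varphi_a\in\mathcal F_k$ for all small $a$. Take $a=\lambda t^\sigma$, so that $a/t\to0$ as $t\to0$. Evaluate the inequality defining $\mathcal F_k$ on $E_a$. By Lemma \ref{spike} and \eqref{bal}, for small $t$,
\[
\frac{\eta}{256}\,a^{2-\nu/p}\le kC_g\,t\,(a/t)^\gamma+kC\lambda^{D-2}\,\eta\,a^{2-\nu/p}.
\]
Fix $\lambda$ with $kC\lambda^{D-2}\le1/512$ and absorb the last term. The second identity in \eqref{bal} then shows that $t^\theta$ is bounded as $t\to0$. This contradicts $\theta<0$.

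\textbf{Step 4: Conclusion.} The three assertions about $(\mathrm F_p)$ follow from Step 3 and Proposition \ref{geo}. For (iii), note that $p_{2s\gamma}\to N/(2s)$ as $\gamma\to1$.
\end{proof}

\begin{remark}
We have $p_s=\nu(\nu+1)/(\nu+2)$. Therefore, on a $C^{1,1}$ domain,
\[
(\mathrm P_1)\iff N\le2\sqrt2\,s,\qquad(\mathrm P_2)\iff N\le(1+\sqrt{17})\,s .
\]
In particular, for $N\ge6$ a generic nonnegative $L^2$ datum changes sign instantly, for every $s$ and every bounded domain. A nonnegative bounded datum never does.
\end{remark}

The same estimates give the size of the negative part and the length of the interval of positivity.

\begin{theorem}\label{rates}
Assume {\rm(G)} and $N>2s$, and let $\sigma,\theta$ be given by \eqref{exps}. The following estimates hold uniformly in $v\in U$.
\begin{enumerate}
\item[(i)] For all sufficiently small $t$,
\[
\sup\{\|y(t)^-\|_\infty:0\le y_0\le1\}\asymp t^{2\sigma}.
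\]
\item[(ii)] If $1\le p\le\infty$ and $p>p_\beta$, then for all sufficiently large $R$,
\[
\inf\Big\{T_+(y_0,v):0\ne y_0\in L^p_+,\ \|y_0\|_p\le R\int_\Omega y_0\phi_1\,dx\Big\}\asymp R^{-1/\theta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{cut} gives $y(t)\ge-C\varepsilon(t)^2\|y_0\|_\infty$, which is the upper bound in (i). The lower bound in (ii) follows from \eqref{main} and $n_p(y_0,t)\le C\|y_0\|_p$.

For the opposite bounds, use Proposition \ref{geo}(ii) and take $a=\lambda t^\sigma$. By \eqref{up}, \eqref{sp} and \eqref{bal}, we can fix $\lambda$ so that, for small $t$, the state starting from $\varphi_a$ is at most $-ca^2$ on $E_a$ at time $t$. This proves (i).

Next fix $0\le g\in C_c^\infty(\Omega)$ with $\int_\Omega g\phi_1=1$. Put $y_0:=g+c'Ra^{-\nu/p}\varphi_a$, with $c'$ so small that the second term has $L^p$ norm at most $R/2$. For $R\ge2\|g\|_p$ this datum is admissible in (ii). By linearity, \eqref{up}, \eqref{bg} and \eqref{bal}, for small $t$,
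\[
y(t)\le t\,(a/t)^\gamma\,(C_g-cRt^\theta)\quad\text{on }E_a .
\]
This is negative when $t$ is a large fixed multiple of $R^{-1/\theta}$.
\end{proof}

On a $C^{1,1}$ domain the rate in (i) is $t^{2(N+2s)/(N-2s)}$, and for $p=\infty$ the rate in (ii) is $R^{-(N-2s)/(N+4s)}$.

\subsection{The sign of optimal controls}
Suppose that a nonnegative state is to be steered towards a nonpositive target. Without memory, a positive growth rate $v$ is never optimal. With memory, this depends on the dimension.

\begin{theorem}\label{ctrl}
Let $\Omega$ be any bounded domain, and let $\omega=\Omega$, $f=0$ and $m<0<M$. There is $T_1=T_1(N,s,\Omega,\kappa_0,\kappa_1,\mu)>0$ such that the following holds for $0<T\le T_1$ and all $\alpha>0$.
\begin{enumerate}
\item[(i)] If $N<2s$, then for all bounded $y_0\ge0\ge y^d$, every optimal control of \eqref{ocp} is nonpositive.
\item[(ii)] If $N\ge2s$ and $y^d=-1$, there is $0\le y_0\in C_c^\infty(\Omega)$ for which every optimal control is positive on a set of positive measure.
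\end{enumerate}
\end{theorem}

\begin{proof}
We take $T\le1$ and extend $\kappa$ by $\kappa_0$ and the controls by $0$. We may then use the constants for the horizon $1$, which do not depend on $T$.

Let $u$ be optimal, with state $y$, and let $q$ solve
\[
-q_t+Aq+\int_t^T\kappa(\tau,t,x)q(\tau,x)\,d\tau=uq,\qquad q(T)=y(T)-y^d .
\]
The derivative of the state in a direction $\psi\in L^\infty(Q)$ solves \eqref{eq} with control $u$, source $\psi y$ and zero initial value. Testing that equation with $q$ and using Fubini's theorem gives $J'(u)\psi=\int_Q(\alpha u+yq)\psi$. Hence
\begin{equation}\label{proj}
u=\min\{M,\max\{m,-yq/\alpha\}\}.
\end{equation}
The function $\tilde q(t):=q(T-t)$ solves \eqref{eq} with control $u(T-\cdot)$ and kernel $\kappa(T-\tau,T-t,x)$. This kernel satisfies our Assumption.

(i) For small $T$, Theorem \ref{mp}(i) gives $y\ge0$. Thus $q(T)\ge0$, and the same theorem gives $q\ge0$. By \eqref{proj}, $u\le0$.

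(ii) Take $y_0$ and $E$ from Theorem \ref{mp}(ii) with $t_1=T/2$. By \eqref{sup}, we may multiply $y_0$ by a small positive constant so that $|y|\le1/2$ for all admissible controls. Then $1/2\le q(T)\le3/2$. By \eqref{low}, \eqref{wpsi} and Lemma \ref{basic}(c) with $g=1$, for small $t$,
\[
\tilde q(t)\ge cP_t1-CH_t1\ge(c'-C't)\,tw_t .
\]
Since $w_t>0$ by Lemma \ref{basic}(b), we get $q>0$ in $Q$ if $T_1$ is small. On $E\times(T/2,T)$ we have $y<0$, so \eqref{proj} gives $u>0$ there.
\end{proof}

\begin{remark}
For domains other than those in {\rm(G)} and \eqref{cusp}, we have only located the critical exponent between $p_s$ and $N/(2s)$. The negative results use the lower bound $\kappa_0>0$, and we do not determine the thresholds for kernels that vanish on part of $\Omega$.
\end{remark}

\end{document}
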